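\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\RR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Win}{W^{\mathrm{in}}}

\title{A Projection-Free Adaptive Multilevel Method for the Maxwell
Eigenvalue Problem without a Coarse Mesh Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Xu and Zhang proved uniform convergence of an adaptive multilevel
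Helmholtz--Jacobi--Davidson method for the principal Maxwell eigenvalue. They
assume that this eigenvalue is simple, that the coarse mesh is sufficiently
fine, and that a Helmholtz projection is computed exactly in every step. We
give a block variant that needs none of these assumptions. We use lowest order
edge elements on newest vertex bisection meshes of a Lipschitz polyhedron of
any topology, with piecewise constant coefficients. The projection is replaced
by a penalty containing one scalar V-cycle; its weight requires a lower bound
for the quality of the preconditioners. On a mesh with $N$ elements a step
costs $O(N)$ operations on average, including an auxiliary eigenproblem,
initially of order $O(N^{1/3})$, that guards against missed eigenvalues. From
every starting space, all discrete eigenpairs in a fixed window $(0,\Lambda]$
converge geometrically, with constants independent of mesh sizes, mesh levels,
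multiplicities and spectral gaps. Without the auxiliary problem, we obtain a
sharp condition on the starting space. If $\Lambda$ is not an eigenvalue and
two adaptivity parameters are small, the adaptive loop asymptotically attains
the best approximation rate with respect to total work.
\end{abstract}

\section{Introduction}

The resonances of a cavity $\Omega\subset\mathbb R^3$ with perfectly conducting
walls are the solutions with $\lambda>0$ of
\[
\curl(\mu^{-1}\curl u)=\lambda\varepsilon u,\quad
\operatorname{div}(\varepsilon u)=0\quad\text{in }\Omega,\qquad
n\times u=0\quad\text{on }\partial\Omega .
\]
Edge elements approximate this problem without spurious modes
\cite{CFR,Hip}. Since the eigenfunctions are singular at re-entrant edges and
material interfaces, the mesh is usually produced by the loop
\[
\textbf{Solve}\to\textbf{Estimate}\to\textbf{Mark}\to\textbf{Refine}.
\]
Boffi and Gastaldi \cite{BG} prove that it converges at the optimal rate in the
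number of elements, for a simple eigenvalue, a fine initial mesh and exact
discrete solutions.

An iterative method for the \textbf{Solve} step has to stay away from the
kernel of the curl. Hiptmair and Neymeyr \cite{HN} combine preconditioned
inverse iteration with a Helmholtz projection. They approximate the projection
by multigrid cycles and observe mesh-independent convergence; see also the
experiments in \cite{BKT}. Liang and Xu \cite{LX22,LX23} analyze two-level
methods with Helmholtz projections and a fine coarse mesh, including a subspace
version for clusters. For elliptic operators, Jacobi--Davidson methods are
analyzed on adaptive meshes in \cite{GLX} and for interior clusters in
\cite{LX26}.

The closest work is that of Liang, Xu and Zhang \cite{LXZ}. Their Theorem~4.1
bounds the convergence factor of an adaptive multilevel preconditioned
Helmholtz--Jacobi--Davidson (PHJD) method by
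$1-\alpha^j(1-\theta)+Ch_0^s$, where $\theta<1$ and $h_0$ is the coarse mesh
size. It requires a small $h_0$, a simple principal eigenvalue, a starting
vector from the preceding level, constant coefficients, and a simply connected
domain with connected boundary. It also requires an exact Helmholtz projection,
that is, an exact Poisson solve on the finest mesh, in every step.

In this paper we modify the method and remove these requirements. We work with
lowest order elements, newest vertex bisection, piecewise constant
coefficients, and Lipschitz polyhedra of any topology. The algorithm needs a
lower bound $\beta$ for the quality of two linear V-cycles.
\begin{itemize}
\item Theorem~\ref{thm:main} shows that every discrete eigenpair in
$(0,\Lambda]$ is approximated with the factor $1-\beta^2/100$, from every
starting space. There is no condition on $h_0$ or on spectral gaps. No linear
system is solved on the finest mesh, so an algebraic accuracy $\mathtt{tol}$
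costs $O(N|\log\mathtt{tol}|)$ operations. The constants depend on $\Lambda$,
$\beta$, the initial mesh and bounds for the coefficients.
\item The global statement uses a small auxiliary eigenproblem.
Theorem~\ref{thm:basin} dispenses with it under a sharp condition on the
starting Ritz values, and has explicit constants.
\item Theorem~\ref{thm:afem} shows that the whole adaptive loop is
asymptotically optimal with respect to total work, if $\Lambda$ is not an
eigenvalue and the marking and stopping parameters are small.
\end{itemize}
The slit cube, which \cite{LXZ} treats only numerically, is covered by
Remark~\ref{rem:crack}. Our theorems concern the modified method, not the
algorithm of \cite{LXZ} itself. We report no experiments.

Three difficulties have to be overcome. First, without an exact projection the
Ritz values can drift to zero. We shift the kernel upwards by a discrete
divergence penalty. Such penalties go back to Bespalov \cite{Bes}; see also
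\cite{AG,JXX}. Weighting the divergence by an exact or approximate inverse
Laplacian appears in \cite{GS,BKP}. With one V-cycle as the weight, the wanted
eigenpairs are unchanged and the standard $H(\curl)$ preconditioner still
applies. Second, the estimate must not involve spectral gaps. Block
preconditioned gradient methods and their robustness for clusters are studied
in \cite{KN,Ovt}. We use a trace functional with a cut-off, which allows a
variable block size and an arbitrary cluster at the end of the window. Third, a
good starting space must be found inside a finite element space that may be
coarse in most of $\Omega$. We show that truncating the bisection tree provides
one, uniformly over all meshes and without any regularity assumption.

Section~2 fixes the setting and Section~3 describes the method. Section~4
states and proves the main result. Section~5 treats the adaptive loop. Two
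finite element lemmas are proved in the appendix.

\section{Model problems and preliminaries}

Let $\Omega$ be a bounded connected Lipschitz polyhedron with boundary
components $\Gamma_0,\dots,\Gamma_r$. Let $\T_0$ be a conforming tetrahedral
mesh that satisfies the matching condition of \cite{Ste}. This condition
concerns the labelling of the vertices and does not restrict the mesh size. The
coefficients $\varepsilon,\mu$ are symmetric positive definite matrices,
constant on each element of $\T_0$. Fix $\Lambda>0$ and define on
$H_0(\curl;\Omega)$
\[
a(u,v)=(\mu^{-1}\curl u,\curl v),\qquad b(u,v)=(\varepsilon u,v),\qquad
c=a+\Lambda b .
\]
We write $\|\cdot\|$ for the $L^2$-norm, and $\|\cdot\|_b,\|\cdot\|_c,\dist_c$
for the norms and distance induced by these forms. The positive eigenvalues of
$a(u,\cdot)=\lambda b(u,\cdot)$ are $\lambda_1\le\lambda_2\le\cdots$, with
$b$-orthonormal eigenfunctions $u_1,u_2,\dots$.

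Until the end of Section~4, and in the appendix, constants depend only on
$\T_0$, $\Lambda$, upper and lower bounds for $\varepsilon$ and $\mu$, and the
number $\beta$ of Assumption~\ref{ass}.

Let $\mathbb T$ be the uniformly shape-regular family of conforming newest
vertex bisection refinements of $\T_0$, and let $h|_K=h_K=|K|^{1/3}$. For
$\T\in\mathbb T$, let $V(\T)\subset H_0(\curl;\Omega)$ be the lowest order edge
element space and $S(\T)\subset H_0^1(\Omega)$ the linear Lagrange space. Let
$\widehat S(\T)$ consist of the continuous piecewise linear functions that
vanish on $\Gamma_0$ and are constant on each $\Gamma_i$. The kernel of the
curl in $V(\T)$ is $\nabla\widehat S(\T)$ \cite{Hip}. Its $b$-orthogonal
complement $X(\T)$ is spanned by the discrete eigenfunctions with positive
eigenvalue.

We use the discrete regular decomposition \cite{HX,HP}: each $v\in V(\T)$ can
be written as
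\begin{equation}\label{reg}
v=\tilde v+\mathcal I\Psi+\nabla p,\qquad
\|h^{-1}\tilde v\|+\|\Psi\|_{H^1}+\|p\|_{H^1}\le C\|v\|_c,
\end{equation}
with $\tilde v\in V(\T)$, $\Psi\in S(\T)^3$ and $p\in S(\T)$. Here $\mathcal I$
is the edge interpolant, and
$\|h^{-1}(\Psi-\mathcal I\Psi)\|\le C\|\Psi\|_{H^1}$.

For $v\in V(\T)$, $f\in L^2(\Omega)^3$ and $\M\subset\T$, put
\[
\eta(v,f;\M)^2=\sum_{K\in\M}\Big(h_K^2\|f\|_K^2
+h_K\|[\mu^{-1}\curl v\times n]\|_{\partial K\cap\Omega}^2
+h_K\|[\varepsilon v\cdot n]\|_{\partial K\cap\Omega}^2\Big),
\]
where brackets denote jumps. This is a Hilbert seminorm of the pair $(v,f)$,
and inverse trace inequalities give
\begin{equation}\label{stab}
\eta(v,f;\T)\le C(\|v\|_c+\|hf\|).
\end{equation}
The \emph{Galerkin solution for $f$ on $\T$} is the $u\in V(\T)$ with
$c(u,v)=b(f,v)$ for all $v\in V(\T)$. The next two lemmas are of a known type;
see \cite{ZCSWX} and \cite{CFPP}, respectively.

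\begin{lemma}\label{lem:drel}
Let $\T_*\in\mathbb T$ refine $\T\in\mathbb T$, and let $\RR$ be the set of
elements of $\T$ that touch an element of $\T\setminus\T_*$. Suppose that
$b(f,\nabla p)=0$ for all $p\in S(\T_*)$. Then the Galerkin solutions for $f$
on $\T$ and $\T_*$ satisfy $\|u_*-u\|_c\le C\eta(u,f-\Lambda u;\RR)$.
\end{lemma}

\begin{lemma}\label{lem:seq}
Let $0<\rho<1$ and $x_k,y_k\ge0$. If $x_{k+1}\le\rho x_k+Cy_k$ and
$\sum_{i\ge k}y_i^2\le Cx_k^2$ for all $k$, then $x_{k+n}\le C_1\rho_1^nx_k$,
where $C_1$ and $\rho_1<1$ depend only on $C$ and $\rho$.
\end{lemma}
\begin{proof}
Summing $x_{i+1}^2\le\rho x_i^2+C^2(1-\rho)^{-1}y_i^2$ gives
$t_k:=\sum_{i\ge k}x_i^2\le C_2x_k^2$. Hence $t_{k+1}\le(1-C_2^{-1})t_k$, and
$x_{k+n}^2\le t_{k+n}\le(1-C_2^{-1})^nC_2x_k^2$.
\end{proof}

The generation of an element is the number of bisections that produced it. The
\emph{truncation} $\T^{(g)}$ of $\T$ is obtained by replacing every element of
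generation larger than $g$ by its ancestor of generation $g$. It has at most
$2^g\#\T_0$ elements, and we show in the appendix that it belongs to
$\mathbb T$. Let $Z_g\subset V(\T^{(g)})\subset V(\T)$ be spanned by the
discrete eigenfunctions on $\T^{(g)}$ with eigenvalues in $(0,4\Lambda)$.

\begin{lemma}\label{lem:Z}
There are constants $n_*$, $C$ and $\rho<1$ such that every $\T\in\mathbb T$
has at most $n_*$ discrete eigenvalues in $(0,4\Lambda)$, and every discrete
eigenfunction $u$ on $\T$ with eigenvalue in $(0,3\Lambda)$ satisfies
\[
\dist_c(u,Z_g)\le C\rho^g\|u\|_b\qquad\text{for all }g\ge0 .
\]
\end{lemma}

Lemmas~\ref{lem:drel} and~\ref{lem:Z} are proved in the appendix.

From now on $\T_0,\dots,\T_L$ is an adaptive hierarchy: $\T_l$ is the smallest
refinement of $\T_{l-1}$ in $\mathbb T$ in which a nonempty set of marked
elements is bisected. We write $V_l=V(\T_l)$, $N_l=\#\T_l$ and $N=N_L$. The
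positive discrete eigenvalues are $\lambda_{1,l}\le\lambda_{2,l}\le\cdots$,
with any choice of $b$-orthonormal eigenfunctions $u_{i,l}$. The spaces $Z_g$
are those of $\T_L$.

\section{The projection-free adaptive multilevel method}

\subsection{Local multilevel preconditioners}

Let $K_0$ be the $b$-orthogonal projection of $V_L$ onto
$\nabla\widehat S(\T_L)$. It is used only in the analysis. Let $\|\cdot\|_*$ be
the norm on $V_L'$ dual to $\|\cdot\|_c$. The method uses symmetric
preconditioners $B:V_L'\to V_L$ and
$B_S:\widehat S(\T_L)'\to\widehat S(\T_L)$, the latter through
\[
\Pi v=\nabla B_S\big(b(v,\nabla\,\cdot\,)\big).
\]

\begin{assumption}\label{ass}
$B$ and $B_S$ can be applied in $O(N)$ operations, and a number
$\beta\in(0,1]$, independent of the level, is given such that
\[
\beta\|r\|_*^2\le r(Br)\le\|r\|_*^2,\qquad
\beta\|K_0v\|_b^2\le b(\Pi v,v)\le\|K_0v\|_b^2
\qquad(r\in V_L',\ v\in V_L).
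\]
\end{assumption}

Such preconditioners exist for every $\T_0$. For unit coefficients on a
Lipschitz polyhedron, the local multigrid iterations in $H_0^1(\Omega)$ and,
with hybrid smoothing, in $H_0(\curl;\Omega)$ have linear cost and contract in
the energy norm by a factor $\varrho<1$ independent of the number of levels and
of unknowns \cite{HZ,HWZ}. Their symmetrized V-cycles are therefore spectrally
equivalent to the exact inverses, with bounds $1-\varrho^2$ and $1$. After
scaling, they serve for our coefficients as well.

If $r\ge1$, let $\chi_i$ be the sum of the hat functions of $\T_0$ at the
vertices on $\Gamma_i$. The splitting
$\widehat S(\T_L)=S(\T_L)\oplus\spn\{\chi_1,\dots,\chi_r\}$ is uniformly
stable, because the trace and Poincar\'e inequalities bound the boundary values
of $p\in\widehat S(\T_L)$ by $C\|\nabla p\|$. So it suffices to add a fixed
$r\times r$ block to the scalar V-cycle. No harmonic field has to be computed.

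Define the symmetric positive definite form
\[
a_\sigma(u,v)=a(u,v)+\sigma\,b(\Pi u,v),\qquad\sigma=3\Lambda/\beta .
\]

\begin{lemma}\label{lem:pen}
The eigenpairs of $(a_\sigma,b)$ on $V_L$ with eigenvalue below $3\Lambda$ are
exactly the discrete Maxwell eigenpairs with eigenvalue in $(0,3\Lambda)$.
\end{lemma}
\begin{proof}
The operator $\Pi$ is $b$-symmetric and vanishes on $X(\T_L)$. Thus $X(\T_L)$
and $\nabla\widehat S(\T_L)$ are orthogonal for both $b$ and $a_\sigma$. On the
first space $a_\sigma=a$, and on the second $a_\sigma\ge\sigma\beta b=3\Lambda b$.
\end{proof}

\subsection{Algorithm}

For a subspace $W\subset V_L$, let $\theta_1(W)\le\theta_2(W)\le\cdots$ be the
Ritz values of $(a_\sigma,b)$ on $W$. Put
$g(j)=\lfloor\frac13\log_2(N+j)\rfloor$.

\begin{algo}\label{alg1}
Given any subspace $\Win\subset V_L$, possibly $\{0\}$, set
$W^0=\Win+Z_{g(0)}$. For $j=0,1,\dots$:
\begin{enumerate}
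\item[(a)] Compute the Ritz pairs $(\theta_i^j,v_i^j)$ of $(a_\sigma,b)$ on
$W^j$ with $\theta_i^j<3\Lambda$. Take the $v_i^j$ $b$-orthonormal and let $U^j$
be their span.
\item[(b)] Compute $r_i^j=\theta_i^jb(v_i^j,\cdot)-a_\sigma(v_i^j,\cdot)$ and
$t_i^j=Br_i^j$.
\item[(c)] Set $W^{j+1}=U^j+\spn_i\{t_i^j\}$. If $g(j+1)>g(j)$, add
$Z_{g(j+1)}$ to $W^{j+1}$.
\end{enumerate}
\end{algo}

The Jacobi--Davidson orthogonalization of $t_i^j$ against $U^j$ would not
change $W^{j+1}$. By Lemma~\ref{lem:pen} and the min-max principle,
$\theta_i^j\ge\lambda_{i,L}$, so there are no spurious Ritz values. By
Lemma~\ref{lem:Z}, $\dim U^j\le n_*$ and $\dim Z_g\le n_*$.

We assume exact arithmetic and count a dense symmetric eigenproblem of order
$n$ as $O(n^3)$ operations. Computing $Z_g$ and prolonging it to $\T_L$ then
costs $O(8^g+N)$, and $\sum_{g\le g(j)}8^g\le\frac87(N+j)$. Hence, if
$\dim\Win$ is bounded,
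\begin{equation}\label{cost}
\text{steps $0,\dots,j$ of Algorithm~\ref{alg1} cost $O((j+1)N)$ operations.}
\end{equation}

\section{Convergence analysis}

On $V_L$ we use the inner product $\ip uv=a_\sigma(u,v)+\Lambda b(u,v)$. Its
norm satisfies
\begin{equation}\label{equiv}
\|v\|_c^2\le\|v\|_\sigma^2\le(4/\beta)\|v\|_c^2 .
\end{equation}
Let $P_j$ be the $\ip\cdot\cdot$-orthogonal projection onto $U^j$. We set
$\theta_i^j=3\Lambda$ if $i>\dim U^j$. The main result is the following.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and put $q=1-\beta^2/100$. There are constants
$C$ and $N_*$ with the following property. For every adaptive hierarchy, every
$\Win$, every $i$ with $\lambda_{i,L}\le\Lambda$ and every $j\ge0$,
Algorithm~\ref{alg1} satisfies
\begin{align}
\dist_c(u_{i,L},U^j)&\le Cq^j\dist_c(u_{i,L},\Win),\label{main1}\\
0\le\theta_i^j-\lambda_{i,L}&\le Cq^{2j}\sum_{k\le i}\dist_c(u_{k,L},\Win)^2 .
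\label{main2}
\end{align}
Moreover, there is a norm $\|\cdot\|_D$, independent of $j$, with
$\frac14\|\cdot\|_\sigma\le\|\cdot\|_D\le\|\cdot\|_\sigma$, in which
$e^j=u_{i,L}-P_ju_{i,L}$ satisfies
\begin{equation}\label{main3}
\|e^{j+1}\|_D\le q\|e^j\|_D\qquad\text{whenever }N+j\ge N_* .
\end{equation}
\end{theorem}

The constants $C$ and $N_*$ are not explicit, but they involve no spectral gap.
The auxiliary spaces $Z_g$ serve only to make the following \emph{defect}
small:
\[
\Phi(W)=\sum_i\phi(\lambda_{i,L})-\sum_i\phi(\theta_i(W)),\qquad
\phi(t)=\Big(\frac{\Lambda}{t+\Lambda}-\frac14\Big)_+ .
\]
It is a sum of nonnegative eigenvalue errors, cut off at $3\Lambda$. The next
theorem shows what the iteration achieves without these spaces.

\begin{theorem}\label{thm:basin}
Let Assumption~\ref{ass} hold. Let $W^0,W^1,\dots$ be subspaces of $V_L$ with
$W^{j+1}\supset U^j+\spn_i\{t_i^j\}$, where $U^j$ and $t_i^j$ are given by
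steps (a) and (b). Let $(\lambda,u)$ be a discrete eigenpair with
$0<\lambda<3\Lambda$, and suppose that
\begin{equation}\label{basin}
\Phi(W^0)\le\phi(\lambda)-\gamma\qquad\text{for some }\gamma>0 .
\end{equation}
Then there is a norm $\|\cdot\|_D$, which depends on $\lambda$ and $\gamma$ but
not on the spaces $W^j$, such that
$\frac\gamma2\|\cdot\|_\sigma^2\le\|\cdot\|_D^2\le\|\cdot\|_\sigma^2$ and
$e^j=u-P_ju$ satisfies
\begin{equation}\label{step}
\|e^{j+1}\|_D\le\Big(1-\frac{\gamma\beta^2}8+\epsilon_j\Big)\|e^j\|_D,\qquad
\Big(\sum_{j\ge0}\epsilon_j^2\Big)^{1/2}
\le\frac{36\,\Phi(W^0)^{1/2}}{\gamma^{7/2}\beta}.
\end{equation}
In particular,
$\|e^j\|_D\le(1-\gamma\beta^2/8+36\gamma^{-7/2}\beta^{-1}j^{-1/2})^j\|e^0\|_D$
for $j\ge1$.
\end{theorem}

\begin{remark}
Condition \eqref{basin} is sharp: $\gamma=0$ cannot be allowed. Let $W^0$ be
spanned by all $u_{k,L}$ with $\lambda_{k,L}<3\Lambda$ except $u=u_{i,L}$. Then
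$\Phi(W^0)=\phi(\lambda)$ and all residuals vanish, so the iteration without
enrichment never finds $u$. If $\lambda_{1,L}<\lambda_{2,L}=3\Lambda$ and
$\lambda=\lambda_{1,L}$, then \eqref{basin} reduces to the classical condition
$\theta_1(W^0)<\lambda_{2,L}$ of \cite{KN}. Theorem~\ref{thm:basin} also covers
an expanding Davidson space. Its proof uses the mesh only through
Assumption~\ref{ass}, so it applies to other refinement rules.
\end{remark}

\begin{remark}\label{rem:crack}
Suppose that $\Omega$ is not Lipschitz, but is mapped onto a Lipschitz
polyhedron by a homeomorphism that is affine on each element of $\T_0$.
Bisection is affine invariant. The covariant transformation preserves the edge
element spaces and turns $a,b$ into forms of the same type. Hence both theorems
hold on $\Omega$. The slit cube
$(0,2\pi)^3\setminus\{x\ge\pi,\ y=\pi\}$ of \cite{LXZ} is an example, if $\T_0$
resolves the planes $x=\pi$ and $y=\pi$. The map
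$(x,y,z)\mapsto(x,\,y+\operatorname{sgn}(y-\pi)(x-\pi)_+,\,z)$ opens it into a
prism over a simple polygon.
\end{remark}

\subsection{Proof of the convergence results}

In this subsection, orthogonality, adjoints and operator norms refer to
$\ip\cdot\cdot$. Define self-adjoint operators $T$ and $M$ on $V_L$ by
\[
\ip{Tu}v=\Lambda b(u,v),\qquad My=B\ip y\cdot .
\]
By Assumption~\ref{ass} and \eqref{equiv},
\begin{equation}\label{TM}
0<T\le I,\qquad\beta I\le M\le(4/\beta)I .
\end{equation}
An eigenvalue $\lambda$ of $(a_\sigma,b)$ corresponds to the eigenvalue
$\nu=\Lambda/(\lambda+\Lambda)$ of $T$, and likewise for Ritz values. The
threshold $3\Lambda$ corresponds to $1/4$. If $P_Y$ denotes the orthogonal
projection onto $Y$, Ky Fan's maximum principle gives
\begin{equation}\label{fan}
\sum_i\phi(\theta_i(W))=\max_{Y\subset W}
\operatorname{tr}\big(P_Y(T-\tfrac14I)P_Y\big).
\end{equation}
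For $W=W^j$ the maximum is attained at $Y=U^j$. Therefore $\Phi$ does not
increase when a space is enlarged, and
$\Phi(W^{j+1})\le\Phi(U^j)=\Phi(W^j)$.

Let $R_j=(I-P_j)TP_j$. Since $U^j$ is spanned by Ritz vectors of $W^j$, the
range of $R_j$ is orthogonal to $W^j$. The definitions give
\begin{equation}\label{res}
r_i^j=(1+\theta_i^j/\Lambda)\ip{R_jv_i^j}\cdot,\qquad\text{and hence}\qquad
MR_jV_L\subset W^{j+1}.
\end{equation}

\begin{lemma}\label{lem:desc}
For every $j$,
\begin{gather}
\ip{Tz}z\le\big(\tfrac14+\Phi(W^j)\big)\|z\|_\sigma^2\qquad
\text{for all }z\perp U^j,\label{perp}\\
\|R_j\|_\sigma^2\le4\beta^{-2}\big(\Phi(W^j)-\Phi(W^{j+1})\big).\label{desc}
\end{gather}
\end{lemma}
\begin{proof}
For \eqref{perp}, use \eqref{fan} with $W=V_L$ and $Y=U^j\oplus\spn\{z\}$.

For \eqref{desc}, assume $R_j\ne0$. Choose a unit vector $v\in U^j$ such that
$y=R_jv$ has norm $\|R_j\|_\sigma$, and put $t=(I-P_j)My\in W^{j+1}$. By
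\eqref{TM},
\[
\ip{Tv}t=\ip y{My}\ge\beta\|y\|_\sigma^2,\qquad
\|t\|_\sigma^2\le\|My\|_\sigma^2\le(4/\beta)\ip y{My}.
\]
Thus $\xi=\ip{Tv}t/\|t\|_\sigma$ satisfies
$\xi^2\ge\beta^2\|R_j\|_\sigma^2/4$. The compression of $T$ to $\spn\{v,t\}$
has diagonal entries $d_1=\ip{Tv}v$ and $d_2\ge0$, and off-diagonal entry
$\xi$. Its larger eigenvalue $x\le1$ satisfies $(x-d_1)(x-d_2)=\xi^2$, so
$x-d_1\ge\xi^2$. Replace $v$ by the corresponding eigenvector and keep the
orthogonal complement of $v$ in $U^j$. This gives a subspace of $W^{j+1}$ whose
trace in \eqref{fan} exceeds that of $U^j$ by at least $\xi^2$.
\end{proof}

We also need two classical Rayleigh--Ritz estimates; see \cite{Saad} for (a)
and \cite{KO} for (b).

\begin{lemma}\label{lem:RR}
Let $W\subset V_L$ be a subspace.
\begin{enumerate}
\item[(a)] Let $Tu=\nu u$ and $0<\gamma\le1$. Let $Y$ be spanned by some Ritz
vectors of $W$, and let the remaining Ritz values of $T$ on $W$ have distance at
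least $\gamma$ from $\nu$. Then
$\dist_\sigma(u,Y)\le\sqrt2\,\gamma^{-1}\dist_\sigma(u,W)$.
\item[(b)] If $\lambda_{i,L}<3\Lambda$, then, with $\phi(\theta_i(W))=0$ for
$i>\dim W$,
\[
0\le\phi(\lambda_{i,L})-\phi(\theta_i(W))\le\delta^2:=
\sum_{k\le i}\dist_\sigma(u_{k,L},W)^2/\|u_{k,L}\|_\sigma^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $Y'=W\cap Y^\perp$ and write $u=y+y'+e$ with $y\in Y$, $y'\in Y'$ and
$e\perp W$. Projecting $Tu=\nu u$ onto $Y'$ gives
$(\nu-P_{Y'}T)y'=P_{Y'}Te$. Hence $\gamma\|y'\|_\sigma\le\|e\|_\sigma$.

(b) We may assume $\delta<1$. Let $\nu_i=\Lambda/(\lambda_{i,L}+\Lambda)$, let
$v$ be a unit vector in $\spn\{u_{1,L},\dots,u_{i,L}\}$, and put $p=P_Wv$. Then
$\|p\|_\sigma^2\ge1-\delta^2$ and
$\ip{Tp}p\ge\nu_i\ip pv^2=\nu_i\|p\|_\sigma^4$. The multiples of these vectors
$p$ form an $i$-dimensional subspace of $W$. So the $i$-th largest Ritz value
of $T$ is at least $(1-\delta^2)\nu_i\ge\nu_i-\delta^2$.
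\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basin}]
Let $\nu=\Lambda/(\lambda+\Lambda)$. By \eqref{basin},
$\frac14+\Phi(W^j)\le\nu-\gamma$ for all $j$. Define
\[
G=(T-\nu+\gamma/2)_+,\qquad D=\nu-T+G,\qquad\|v\|_D^2=\ip{Dv}v .
\]
Then $0\le G\le I$ and $\frac\gamma2I\le D\le I$. Let $F$ be the spectral
projection of $T$ for the eigenvalues above $\nu-\gamma/2$, so that $G=GF$. We
drop the index $j$ from $P_j$, $R_j$ and $e^j$.

\emph{Step 1: the range of $F$ is nearly contained in $U^j$.} We use the
argument of Davis and Kahan \cite{DK}. The operator $X=(I-P)F$ satisfies
\[
XT=(I-P)T(I-P)\,X+RF .
\]
The left side has norm at least $(\nu-\gamma/2)\|X\|_\sigma$. By \eqref{perp},
the right side has norm at most $(\nu-\gamma)\|X\|_\sigma+\|R\|_\sigma$. Hence
$\|F(I-P)\|_\sigma=\|X\|_\sigma\le2\|R\|_\sigma/\gamma$.

\emph{Step 2: a representation of the error.} Put $y=Ru$. Since
$(\nu-T)u=0$ and $Pe=0$,
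\[
(I-P)(\nu-T)e=(I-P)TPu=y,\qquad P(\nu-T)e=-R^*e .
\]
Therefore $De=y+Ge-R^*e$. By Step~1,
$\|Ge-R^*e\|_\sigma\le3\gamma^{-1}\|R\|_\sigma\|e\|_\sigma$. Using
$D\ge\gamma/2$ twice, we obtain
\begin{equation}\label{key}
e=D^{-1}y+z,\qquad\|z\|_D\le\delta_j\|e\|_D,\qquad
\delta_j=6\gamma^{-2}\|R_j\|_\sigma .
\end{equation}

\emph{Step 3: the gain from the correction.} The operator $H=(\beta/4)MD$ is
self-adjoint in the $D$-inner product. By \eqref{TM}, its spectrum lies in
$[\gamma\beta^2/8,1]$. By \eqref{res}, $Pu+(\beta/4)My\in W^{j+1}$, and by
\eqref{key} this vector differs from $u$ by $(I-H)e+Hz$. Since also
$Pu\in W^{j+1}$,
\begin{equation}\label{gain}
\dist_D(u,W^{j+1})\le\min\{1,\ 1-\gamma\beta^2/8+\delta_j\}\,\|e^j\|_D .
\end{equation}

\emph{Step 4: the loss from discarding Ritz vectors.} As $y\perp W^j$, the
vector $D^{-1}y$ is $D$-orthogonal to $W^j$. By \eqref{key}, the $D$-orthogonal
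projection of $e$ onto $W^j$ has norm at most $\delta_j\|e\|_D$. Hence
$\|e\|_D\le\dist_D(u,W^j)+\delta_j\|e\|_D$. The discarded Ritz values of $T$
are at most $\frac14\le\nu-\gamma$, so Lemma~\ref{lem:RR}(a) gives
$\|e\|_D\le2\gamma^{-3/2}\dist_D(u,W^j)$. Together,
\begin{equation}\label{loss}
\|e^j\|_D\le(1+2\gamma^{-3/2}\delta_j)\dist_D(u,W^j).
\end{equation}

Combining \eqref{gain} with \eqref{loss} at step $j+1$ gives the first part of
\eqref{step} with $\epsilon_j=\delta_j+2\gamma^{-3/2}\delta_{j+1}$. By
\eqref{desc}, $\sum_j\|R_j\|_\sigma^2\le4\beta^{-2}\Phi(W^0)$, which gives the
second part. The last assertion follows from $\Phi(W^0)<1$, the
arithmetic-geometric mean inequality and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:Z} and~\ref{lem:RR}(b) give $\Phi(Z_g)\le C\rho^{2g}$. The
space $Z_{g(j)}$ is contained in $W^{j'}$ for some $j'\le j$. By monotonicity
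of the defect, there is a constant $s_0>0$ such that
\begin{equation}\label{Phi}
\Phi(W^j)\le C\rho^{2g(j)}\le C(N+j)^{-s_0}.
\end{equation}
Let $\lambda_{i,L}\le\Lambda$, so that $\phi(\lambda_{i,L})\ge1/4$. Choose $N_*$
so large that $N+j\ge N_*$ implies
\[
\Phi(W^j)\le\tfrac18,\qquad
36\cdot8^{7/2}\beta^{-1}\Phi(W^j)^{1/2}\le\beta^2\big(\tfrac1{64}-\tfrac1{100}\big).
\]
Theorem~\ref{thm:basin}, started at step $j$ with $\gamma=1/8$, gives
\eqref{main3}.

At most $N_*$ steps have $N+j<N_*$. For these, Lemma~\ref{lem:RR}(a) with
$\gamma=1/4$ gives
$\|e^{j+1}\|_\sigma\le6\dist_\sigma(u_{i,L},W^{j+1})\le6\|e^j\|_\sigma$. In the
same way $\|e^0\|_\sigma\le6\dist_\sigma(u_{i,L},\Win)$. With \eqref{equiv},
this proves \eqref{main1}. Finally, $|\phi'|\ge1/(16\Lambda)$ on
$(0,3\Lambda)$, so \eqref{main2} follows from \eqref{main1} and
Lemma~\ref{lem:RR}(b) with $W=U^j$.
\end{proof}

\section{Total cost of the adaptive method}

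In this section we assume that $\lambda_m<\Lambda<\lambda_{m+1}$ for some
$m\ge1$. The eigenvalues $\lambda_1,\dots,\lambda_m$ may be multiple or
clustered. Constants may now depend on the continuous problem, in particular on
$\lambda_1$, $\lambda_m$ and $\lambda_{m+1}$. At a step of
Algorithm~\ref{alg1} on $\T_l$, we drop the index $j$ and put
\[
Y=\spn\{v_i:\theta_i\le\Lambda\},\qquad
\zeta^2=\sum_{\theta_i\le\Lambda}r_i(t_i),\qquad
\eta(\M)^2=\sum_{\theta_i\le\Lambda}\eta(v_i,\theta_iv_i;\M)^2,\qquad
\eta=\eta(\T_l).
\]

\begin{algo}\label{alg2}
Given $\omega\in(0,1)$ and $\tau>0$, do the following for $l=0,1,\dots$.
\begin{enumerate}
\item[(a)] Run Algorithm~\ref{alg1} on $\T_l$ until $\zeta\le\tau\eta$. Take for
$\Win$ the last space $U^j$ of level $l-1$, or $\{0\}$ if $l=0$. Denote the last
space $Y$ by $Y_l$ and its Ritz values by $\theta_{i,l}$.
\item[(b)] Choose a set $\M_l\subset\T_l$ of minimal cardinality with
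$\eta(\M_l)\ge\omega\eta$, and add one largest element of $\T_l$ to it.
\item[(c)] Let $\T_{l+1}$ be the smallest refinement in $\mathbb T$ in which all
elements of $\M_l$ are bisected.
\end{enumerate}
\end{algo}

Marking a largest element is an idea from \cite{BHP}. Step (b) can be done in
linear time \cite{PP}. Let $\mathrm{Work}_l$ be the number of all operations on
the levels $0,\dots,l$. For $s>0$ define
\[
d(\T)^2=\sum_{k\le m}\dist_c(u_k,V(\T))^2,\qquad d_l=d(\T_l),\qquad
A_s=\sup_{n\ge N_0}\ n^s\min_{\T\in\mathbb T,\ \#\T\le n}d(\T).
\]

\begin{theorem}\label{thm:afem}
Let Assumption~\ref{ass} hold and let $\lambda_m<\Lambda<\lambda_{m+1}$. There
are constants $\omega_*,c_*>0$ such that the following holds for
$\omega\le\omega_*$, $\tau\le c_*\omega$ and every $s$ with $A_s<\infty$. Step
(a) terminates on every level. For all sufficiently large $l$ we have
$\dim Y_l=m$ and
\[
\max_{k\le m}\Big(\dist_c(u_k,Y_l)+|\theta_{k,l}-\lambda_k|^{1/2}\Big)
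\le CA_s\,\mathrm{Work}_l^{-s},
\]
where $C$ may depend on $s$, $\omega$ and $\tau$, but not on $l$.
\end{theorem}

We give no bound for the first level at which this estimate holds. The proof
compares $\eta$ with the estimator of a source problem, as in \cite{DXZ,Gal},
and then follows the optimality theory of \cite{CKNS,CFPP}. For related results
on total cost for scalar problems, see \cite{CG,GHPS}.

We begin with termination. By \eqref{res}, \eqref{desc} and \eqref{Phi},
$\zeta^2\le C(N_l+j)^{-s_0}$. On a fixed level, either $Y=\{0\}$ and
$\zeta=\eta=0$, or $\eta\ge C^{-1}\lambda_{1,l}\min_Kh_K>0$. So step (a)
terminates.

A largest element is bisected on every level, so $\max_Kh_K\to0$. Therefore
$\lambda_{i,l}\to\lambda_i$ for each $i$ \cite{CFR,Hip}. Below, $o(1)$ tends to
zero as $l\to\infty$, uniformly in $j$. We have $\zeta=o(1)$ and $d_l=o(1)$.
By \eqref{Phi}, $\theta_i=\lambda_i+o(1)$ for $i\le m$. Thus, for large $l$,
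$\dim Y=m$ at every step and $\theta_1,\dots,\theta_m\in[\lambda_1/2,\Lambda]$.

Let $f_k=(\lambda_k+\Lambda)u_k$. The Galerkin solution $\bar u_k$ for $f_k$ on
$\T_l$ is the $c$-orthogonal projection of $u_k$ onto $V_l$. Define
\[
\bar\eta_l(\M)^2=\sum_{k\le m}\eta(\bar u_k,f_k-\Lambda\bar u_k;\M)^2,\qquad
\bar\eta_l=\bar\eta_l(\T_l).
\]
Then
\begin{equation}\label{releff}
C^{-1}d_l\le\bar\eta_l\le Cd_l .
\end{equation}
The first inequality follows from Lemma~\ref{lem:drel} by letting $\T_*$ run
through uniform refinements. The second is the standard efficiency estimate by
bubble functions \cite{BHHW}. Its oscillation term is bounded by $Cd_l$, because
$(\lambda_k+\Lambda)\bar u_k$ is a piecewise linear approximation of $f_k$.
Also $d_l>0$, since otherwise $f_k-\Lambda\bar u_k=\lambda_ku_k\neq0$ would
contradict \eqref{releff}.

Let $E=\spn\{u_k\}_{k\le m}$ and $E_l=\spn\{u_{k,l}\}_{k\le m}$. For spaces of
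equal dimension, the gap
$\operatorname{gap}(Y,Y')=\max_{y\in Y,\|y\|_c=1}\dist_c(y,Y')$ is a metric.

\begin{lemma}\label{lem:comp}
For large $l$, every step $j$ and every $\M\subset\T_l$,
\begin{gather}
\operatorname{gap}(E,E_l)\le Cd_l,\qquad
\operatorname{gap}(E_l,Y)\le C\zeta,\label{gaps}\\
|\eta(\M)-\bar\eta_l(\M)|\le C_0\zeta+o(1)\bar\eta_l .\label{comp}
\end{gather}
\end{lemma}
\begin{proof}
The discrete eigenvalues outside $E_l$, including zero, stay away from
$[\lambda_1/2,\Lambda]$. Expansion in eigenfunctions therefore gives
\begin{equation}\label{sep}
\dist_c(v,E_l)\le C\|a(v,\cdot)-t\,b(v,\cdot)\|_*\qquad
(v\in V_l,\ \lambda_1/2\le t\le\Lambda).
\end{equation}
For $i\le m$ we have $\|r_i\|_*\le C\zeta$ and
\[
-r_i(K_0v_i)=\sigma b(\Pi v_i,v_i)-\theta_i\|K_0v_i\|_b^2
\ge2\Lambda\|K_0v_i\|_b^2 .
\]
Hence $\|\Pi v_i\|_b\le\|K_0v_i\|_b\le C\zeta$. So the residual without penalty,
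$\varrho_i=a(v_i,\cdot)-\theta_ib(v_i,\cdot)$, satisfies
$\|\varrho_i\|_*\le C\zeta$. Now \eqref{sep} gives the second bound in
\eqref{gaps}.

Next let $e=u_k-\bar u_k$ and $w\in V_l$. Then
$a(\bar u_k,w)-\lambda_kb(\bar u_k,w)=(\lambda_k+\Lambda)b(e,w)$. Decompose
$w=\tilde w+\mathcal I\Psi+\nabla p$ as in \eqref{reg}. We have
$\Lambda b(e,\nabla p)=c(e,\nabla p)=0$ and
$\|\tilde w+\mathcal I\Psi-\Psi\|=o(1)\|w\|_c$. Let
$z_\Psi\in H_0(\curl;\Omega)$ solve $c(z_\Psi,\cdot)=b(\Psi,\cdot)$. By
Rellich's theorem, $\Psi\mapsto z_\Psi$ is compact on $H^1(\Omega)^3$. Thus
\[
|b(e,\Psi)|=|c(e,z_\Psi)|\le\|e\|_c\dist_c(z_\Psi,V_l)=o(1)d_l\|w\|_c .
\]
By \eqref{sep}, $\dist_c(\bar u_k,E_l)=o(1)d_l$. This proves the first bound in
\eqref{gaps}. It also yields $y_k\in Y$ with
\begin{equation}\label{close1}
\|\bar u_k-y_k\|_c\le C\zeta+o(1)d_l,\qquad\|u_k-y_k\|_c\le C(\zeta+d_l).
\end{equation}

Define $\Theta:Y\to Y$ by $\Theta v_i=\theta_iv_i$. Since
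\[
(\lambda_k-\theta_i)b(u_k,v_i)=\varrho_i(\bar u_k)+\varrho_i(u_k-\bar u_k)
=O(\zeta+d_l),
\]
the expansion
$\Theta y_k-\lambda_ky_k=\sum_i(\theta_i-\lambda_k)b(y_k,v_i)v_i$ and
\eqref{close1} give
\begin{equation}\label{close2}
\|\Theta y_k-(f_k-\Lambda\bar u_k)\|_b\le C(\zeta+d_l).
\end{equation}
Put $\hat\eta(\M)^2=\sum_k\eta(y_k,\Theta y_k;\M)^2$. By \eqref{stab},
\eqref{close1}, \eqref{close2} and $\max_Kh_K=o(1)$,
\[
|\hat\eta(\M)-\bar\eta_l(\M)|\le C\zeta+o(1)d_l .
\]
The $b$-Gram matrix of the $y_k$ is $I+o(1)$. So the pairs $(y_k,\Theta y_k)$
arise from the pairs $(v_i,\theta_iv_i)$ through a matrix with singular values
$1+o(1)$. Hence $\hat\eta(\M)=(1+o(1))\eta(\M)$, and \eqref{comp} follows from
\eqref{releff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:afem}]
Take $c_*=1/(16C_0)$, and let $l$ be large. At the last step on level $l$, we
have $\zeta\le\tau\eta$. So \eqref{comp} gives $\eta\le2\bar\eta_l$, and then
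$|\eta(\M)-\bar\eta_l(\M)|\le\omega\bar\eta_l/4$ for all $\M$. Consequently
\begin{equation}\label{mark}
\bar\eta_l(\M_l)\ge\tfrac\omega2\bar\eta_l,\qquad\text{and}\qquad
\bar\eta_l(\M)\ge2\omega\bar\eta_l\ \Longrightarrow\ \eta(\M)\ge\omega\eta .
\end{equation}

\emph{Linear convergence.} A bisection reduces $h_K$ by the factor $2^{-1/3}$,
and functions in $V_l$ have no jumps inside elements of $\T_l$. With
\eqref{stab}, \eqref{mark} and Galerkin orthogonality, we get
\[
\bar\eta_{l+1}\le\big(1-(1-2^{-1/3})\omega^2/4\big)^{1/2}\bar\eta_l
+C(d_l^2-d_{l+1}^2)^{1/2}.
\]
By Lemma~\ref{lem:seq} and \eqref{releff}, there is $\rho_1<1$ with
\begin{equation}\label{lin}
d_{l+n}\le C\rho_1^nd_l\qquad(n\ge0).
\end{equation}

\emph{Number of elements.} There is $\T'\in\mathbb T$ with $d(\T')\le d_l/2$
and $\#\T'\le C(A_s/d_l)^{1/s}$. The overlay $\T_*$ of $\T'$ and $\T_l$
satisfies $\#\T_*-N_l\le\#\T'$ \cite{CKNS}. The set $\RR$ of
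Lemma~\ref{lem:drel} thus has at most $C\#\T'$ elements, and
\[
\tfrac34d_l^2\le d_l^2-d(\T_*)^2\le C\bar\eta_l(\RR)^2 .
\]
By \eqref{releff}, $\bar\eta_l(\RR)\ge2\omega_*\bar\eta_l$ for a constant
$\omega_*>0$. By \eqref{mark} and minimality,
$\#\M_l\le\#\RR+1\le C(A_s/d_l)^{1/s}$. The closure estimate
$N_l-N_0\le C\sum_{k<l}\#\M_k$ of \cite{Ste} and \eqref{lin} now give, for
large $l$,
\begin{equation}\label{card}
N_l\le C(A_s/d_{l-1})^{1/s}.
\end{equation}
The finitely many initial levels are absorbed here because $d_l\to0$.

\emph{Number of solver steps.} At the last step of level $l-1$,
$\zeta\le Cd_{l-1}$. Hence \eqref{gaps} gives
$\operatorname{gap}(E_l,Y_{l-1})\le Cd_{l-1}$. Since $Y_{l-1}\subset\Win$,
Theorem~\ref{thm:main} and Lemma~\ref{lem:RR}(a) show that
$\operatorname{gap}(E_l,Y)\le Cq^jd_{l-1}$ at step $j$ of level $l$. We have
$R_jv_i=(I-P_Y)Tv_i$ for $i\le m$, and $E_l$ is invariant under $T$. Therefore
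\eqref{res} gives
\[
\zeta\le C\operatorname{gap}(E_l,Y)\le Cq^jd_{l-1}.
\]
While the stopping test fails, \eqref{comp} and \eqref{releff} give
$d_l\le C(\eta+\zeta)\le C\zeta$. So the number of steps on level $l$ is at most
\[
C\big(1+\log(d_{l-1}/d_l)\big)\le C(d_{l-1}/d_l)^{1/s}.
\]
By \eqref{cost} and \eqref{card}, level $l$ costs at most $C(A_s/d_l)^{1/s}$
operations. Summation with \eqref{lin} yields
$\mathrm{Work}_l\le C(A_s/d_l)^{1/s}$ for large $l$.

\emph{Errors.} By \eqref{gaps}, $\dist_c(u_k,Y_l)\le Cd_l$, and
Lemma~\ref{lem:RR}(b) gives $0\le\theta_{k,l}-\lambda_{k,l}\le Cd_l^2$. The
$c$-orthogonal projection onto $E$ is also orthogonal for $a$ and $b$. It maps
$E_l$ onto $E$ and changes $a(v,v)$ and $b(v,v)$ by $O(d_l^2)\|v\|_c^2$ for
$v\in E_l$. The min-max principle on these two spaces gives
$|\lambda_{k,l}-\lambda_k|\le Cd_l^2$.
\end{proof}

\appendix
\section{Proofs of Lemmas~\ref{lem:drel} and~\ref{lem:Z}}

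\begin{proof}[Proof of Lemma~\ref{lem:drel}]
Decompose $v=u_*-u=\tilde v+\mathcal I_*\Psi+\nabla p$ on $\T_*$ as in
\eqref{reg}. Let $J$ be the Scott--Zhang operator onto $S(\T)$. In the edge
basis expansion of $\tilde v$, keep the terms that belong to edges of elements
outside $\RR$, and call their sum $\tilde v'$. These basis functions are
supported on unrefined elements, so $\tilde v'\in V(\T)$. Put
$v'=\tilde v'+\mathcal IJ\Psi+\nabla Jp\in V(\T)$. Then $v-v'=w+\nabla\psi$,
where $\psi=p-Jp\in S(\T_*)$ and
\[
w=(\tilde v-\tilde v')+(\mathcal I_*\Psi-\Psi)+(\Psi-J\Psi)
+(J\Psi-\mathcal IJ\Psi)\in V(\T_*).
\]
Both $w$ and $\psi$ vanish on the elements outside $\RR$. Moreover,
\[
\sum_{K\in\T}\Big(h_K^{-2}\|w\|_K^2+h_K^{-1}\|w\|_{\partial K}^2
+h_K^{-1}\|\psi\|_{\partial K}^2\Big)\le C\|v\|_c^2 .
\]
For $\psi$ and $\Psi-J\Psi$ this is the Scott--Zhang estimate. For the first two
terms of $w$, use \eqref{reg}, the local stability of the edge basis and inverse
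trace inequalities on $\T_*$. For the last term, use the interpolation estimate
and inverse trace inequalities on $\T$.

Galerkin orthogonality and $b(f,\nabla\psi)=0$ give
\[
\|v\|_c^2=c(v,v-v')=b(f-\Lambda u,w)-a(u,w)-\Lambda b(u,\nabla\psi).
\]
On each $K\in\T$ we have $\curl(\mu^{-1}\curl u)=0$. We also have
$\operatorname{div}(\varepsilon u)=0$, because $\varepsilon$ is symmetric and
the Jacobian of $u$ is skew. Elementwise integration by parts therefore bounds
the right side by $C\eta(u,f-\Lambda u;\RR)\|v\|_c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Z}]
\emph{The truncation is conforming.} By \cite[Theorem~5.1]{Ste}, the smallest
conforming refinement in which an element of generation $k$ is bisected creates
only elements of generation at most $k+1$. Start from $\T_0$. Apply this
operation as long as there is an element of generation less than $g$ that is not
in $\T$. By minimality, $\T$ refines all meshes obtained in this way. The
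process ends with $\T^{(g)}$, so $\T^{(g)}\in\mathbb T$.

\emph{Approximation on the truncation.} Let $f\in X(\T)$. Let $w$ and $w_g$ be
the Galerkin solutions for $f$ on $\T$ and $\T^{(g)}$. We claim that
\begin{equation}\label{trunc}
\|w-w_g\|_c\le C\rho^g\|f\|_b\qquad\text{with }\rho<1 .
\end{equation}
Put $H_g=2^{-g/3}$. For $v\in V(\T)$, let $\mathcal J(v)^2$ be the sum of
$\|[\mu^{-1}\curl v\times n]\|^2+\|[\varepsilon v\cdot n]\|^2$ over the interior
faces of $\T$. All elements of $\T^{(g)}$ have $h_K\ge C^{-1}H_g$, so
\begin{equation}\label{inv}
\mathcal J(v)\le CH_g^{-1/2}\|v\|_c\qquad\text{for }v\in V(\T^{(g)}).
\end{equation}
The elements of $\T^{(g)}\setminus\T$ have generation $g$. They and their
neighbours therefore have $h_K\le CH_g$. Put
$x_g=H_g\|f\|_b+H_g^{1/2}\mathcal J(w_g)$. Orthogonality,
Lemma~\ref{lem:drel} and $\|w_g\|_c\le C\|f\|_b$ give
\[
\sum_{k\ge g}\|w_{k+1}-w_k\|_c^2=\|w-w_g\|_c^2\le Cx_g^2 .
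\]
By \eqref{inv}, $x_{g+1}\le2^{-1/6}x_g+C\|w_{g+1}-w_g\|_c$ and
$x_0\le C\|f\|_b$. Lemma~\ref{lem:seq} proves \eqref{trunc}.

\emph{The number of eigenvalues.} Let $w$ be a combination of eigenfunctions on
$\T$ with eigenvalues in $(0,4\Lambda)$. It is the Galerkin solution for some
$f\in X(\T)$ with $\|f\|_b^2\le5\Lambda\|w\|_c^2$. Fix $g_*$ with
$C\rho^{g_*}\sqrt{5\Lambda}<1$. By \eqref{trunc}, $w\mapsto w_{g_*}$ is
injective. Hence there are at most $n_*=6\cdot2^{g_*}\#\T_0$ such eigenvalues.

\emph{Approximation by $Z_g$.} Let $(\lambda,u)$ be an eigenpair on $\T$ with
$0<\lambda<3\Lambda$. Apply \eqref{trunc} with $f=(\lambda+\Lambda)u$, so that
$w=u$. Since $w_g$ is the $c$-orthogonal projection of $u$, it lies in
$X(\T^{(g)})$. Write $w_g=z+z'$, where $z\in Z_g$ and $z'$ belongs to the
eigenvalues $\ge4\Lambda$ on $\T^{(g)}$. Then
$\|z'\|_b^2\le\|z'\|_c^2/(5\Lambda)$ and
\[
\|z'\|_c^2=c(u,z')=(\lambda+\Lambda)\big(\|z'\|_b^2+b(u-w_g,z')\big)
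\le\tfrac45\|z'\|_c^2+4\|u-w_g\|_c\|z'\|_c .
\]
Hence $\|u-z\|_c\le21\|u-w_g\|_c\le C\rho^g\|u\|_b$.
\end{proof}

\end{document}
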